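\documentclass[pre,onecolumn,showkeys]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmu}{h_\mu}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Spectral Rigidity of Apparent Complexity:\\
The Excess-Entropy Spectrum Distinguishes Generic Hidden Markov Processes\\
up to Relabeling and Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The excess-entropy spectrum of a stationary process is a Fourier transform of its entropy-convergence curve, and so it records one number for each word length. We prove that these numbers generically identify the process. Fix $n\geq2$ and $k\geq2$. For Lebesgue-almost every edge-emitting hidden Markov model with $n$ states and $k$ symbols, any stationary process with the same spectrum and no more parameters is the same process, up to relabeling symbols and reversing time. Here ``no more parameters'' means an $m$-dimensional linear generator on $k'$ symbols with $(k'-1)m^2\leq(k-1)n^2$. The conclusion persists when the two spectra are allowed to differ by finitely many modes. Against hidden Markov competitors within this bound, a finite, model-dependent part of the curve suffices. In contrast, all pairwise statistics together leave $(k-1)(n-1)^2$ parameters free. The proof uses Ax's theorem to recover unlabeled word probabilities from their entropies and then uses stationarity to restore the labels.
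\end{abstract}

\keywords{hidden Markov model, excess entropy, inverse spectral problem, identifiability, functional transcendence}

\maketitle

{\bf
A block entropy compresses exponentially many word probabilities into one number and forgets which word had which probability. One expects, then, that very different processes share the same entropy curve. For a typical hidden Markov model with two or more states, we show that no model with as few parameters shares it, apart from the copies obtained by renaming symbols or running time backward.
}

\section{Introduction}

Much of experimental science infers a mechanism from a spectrum. The inference is sound only if different mechanisms have different spectra, and for time series the familiar choice fails this test. A power spectrum depends only on pairs of observations. Highly organized processes can therefore look like white noise \cite{PartII,Fraud}.

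Riechers and Crutchfield proposed a replacement \cite{PartI,PartII}. They started from the myopic entropy rates $\hmu(L)$, whose convergence had long served as a signature of structure \cite{CF}. Extending Ref.~\cite{CER}, they decomposed this curve into the modes of an observer's mixed-state dynamic and took its Fourier transform. The resulting \emph{excess-entropy spectrum} responds to dependencies of every order, and in their examples it reveals structure that pairwise spectra miss. They also pointed toward the inverse problem of recovering a model from spectral data. This raises the question studied here. Does the excess-entropy spectrum only detect structure, or does it determine that structure?

Earlier work lies on either side of this question. Research on hidden Markov model (HMM) entropies goes from the model to the entropy: integral formulas \cite{Blackwell,JC}, convergence rates \cite{Birch,Travers}, and analytic dependence on parameters \cite{HM}. Research on identifiability goes from data to the model, but its data are the probabilities of individually labeled words \cite{BK,Gilbert,AMR}. We know of no earlier result that recovers a general HMM's process from block entropies alone.

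We prove that almost every HMM with at least two states and two symbols is the unique most economical explanation of its spectrum, up to relabeling and time reversal. Both qualifications matter. There are exceptional HMMs that share a spectrum, and we do not exclude competitors that have strictly more parameters. The situation resembles that for Kac's drum problem \cite{Kac} on hyperbolic surfaces, where isospectral pairs exist but Wolpert showed that a generic surface is determined \cite{Wolpert}.

The proof borrows three ideas. The first is to apply Ax's theorem \cite{Ax} to typical real numbers through exponential derivations, as Kirby \cite{Kirby} and Bays, Kirby, and Wilkie \cite{BKW} did. The second is to replace $p\log p$ by the tensor $p\otimes p$, as in Cathelineau's work \cite{Cath}. The third comes from reconstructing point sets from unlabeled distances \cite{BouKem,GTT}: a coincidence at a generic point is an identity, which can then be tested at convenient special points. What joins them here is that every nonempty word's probability is an irreducible polynomial. Its logarithm has its own singularity, and the coefficient of that singularity in the block entropy is the probability itself, times the number of words that share it.

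Section~\ref{sec:Inverse} states the result. Section~\ref{sec:Poly} develops the algebra of word probabilities. Section~\ref{sec:Unlabeled} extracts the unlabeled probabilities from the entropies, and Sec.~\ref{sec:Labels} restores their labels. Section~\ref{sec:Finite} shows that finitely many lengths suffice against HMM competitors. The examples in Sec.~\ref{sec:Examples} compare with pairwise spectra and test the hypotheses. An appendix supplies the one measure-theoretic step.

\section{Entropy Convergence and the Inverse Problem}
\label{sec:Inverse}

\subsection{Processes and spectra}

A \emph{process} on a finite alphabet $\A$ is a nonnegative function $P$ on words with $P(\varnothing)=1$ and:
\begin{align}
\sum_{x\in\A}P(wx)=P(w)=\sum_{x\in\A}P(xw)~.
\label{eq:Stationary}
\end{align}
Thus, all processes here are stationary. A process has \emph{rank at most $n$} if there are real $n\times n$ matrices $T^{(x)}$ and real vectors $\bra{\pi}$ and $\ket{\beta}$ with:
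\begin{align*}
P(x_1\cdots x_L)=\bra{\pi}T^{(x_1)}\cdots T^{(x_L)}\ket{\beta}~.
\end{align*}
An $n$-state (edge-emitting) HMM is the case in which the $T^{(x)}$ are nonnegative, $T=\sum_xT^{(x)}$ is row-stochastic, $\pi$ is a stationary distribution, and $\ket{\beta}=\ket{\one}$. ``Almost every HMM'' refers to Lebesgue measure on the polytope of such tuples $(T^{(x)})_{x\in\A}$. Finite rank also covers stationary processes with finite-dimensional quantum generators. Lemma~\ref{lem:Coord} will show that the number of parameters of a rank-$n$ process is:
\begin{align*}
d(n,\A)\equiv(|\A|-1)\,n^2~.
\end{align*}

We use natural logarithms. The block entropy and myopic entropy rate are:
\begin{align*}
H(L)=-\sum_{w\in\A^L}P(w)\log P(w)
\quad\text{and}\quad
\hmu(L)=H(L)-H(L-1)~,
\end{align*}
and $\hmu=\lim_L\hmu(L)$. Written without reference to mixed states, the complexity function and the continuous part of the excess-entropy spectrum of Ref.~\cite{PartII} are:
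\begin{align*}
E(z)=\sum_{L\geq1}\hmu(L)\,z^{-L}
\quad\text{and}\quad
\mathcal{E}_\text{c}(\omega)=\sum_{L\geq1}\bigl[\hmu(L)-\hmu\bigr]\cos L\omega~.
\end{align*}
The second series converges absolutely for an HMM and, in general, as a distribution. The full spectrum adds a delta function proportional to $\hmu$. It therefore carries exactly the same information as the sequence $\hmu(L)$.

\subsection{Spectral rigidity}

Call two processes \emph{equivalent} if one is obtained from the other by a bijection of alphabets, possibly followed by reversing all words. Equivalent processes have the same block entropies. Our main result is a generic converse.

\begin{The}
\label{the:Main}
Let $n\geq2$ and $|\A|\geq2$. For almost every $n$-state HMM on $\A$, the generated process $P$ has the following property. Let $P'$ be any process of rank at most $m$ on an alphabet $\B$, where $d(m,\B)\leq d(n,\A)$. Suppose that $\hmu'(L)=\hmu(L)$ for all $L\geq1$ or, more generally, that:
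\begin{align}
\trdeg_\Q\,\Q\bigl(\hmu(L)-\hmu'(L):L\geq1\bigr)<\infty~.
\label{eq:Hyp}
\end{align}
Then $m=n$, $|\B|=|\A|$, and $P'$ is equivalent to $P$.
\end{The}

The competitor $P'$ need not be generic, ergodic, or generated by an HMM. Definition~\ref{def:Generic} below specifies the full-measure set of \emph{generic} HMMs for which we prove the theorem. The term always includes the requirements $n\geq2$ and $|\A|\geq2$.

Condition~\eqref{eq:Hyp} says that the discrepancy between the two curves can be expressed algebraically using finitely many constants. It has several concrete consequences.

\begin{Cor}
\label{cor:Main}
(a) Two generic HMMs, of any sizes, that have the same $\mathcal{E}_\text{c}(\omega)$ generate equivalent processes.
(b) The same holds if $E(z)-E'(z)$ is rational, that is, if their curves differ by finitely many persistent or ephemeral modes.
(c) The function $E(z)$ of a generic HMM satisfies no algebraic differential equation over $\CC(z)$.
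\end{Cor}

\begin{proof}
In (a) and (b), let $P$ be the process with the larger parameter count. In (a) the differences $\hmu(L)-\hmu'(L)$ are constant. In (b) they lie in the field generated by the coefficients of a rational function. Either way Eq.~\eqref{eq:Hyp} holds. For (c), the coefficients of a power series solving an algebraic differential equation lie in a finitely generated field \cite{DL}. Equation~\eqref{eq:Hyp} would then hold with $P'$ the process on one symbol, contradicting $|\B|=|\A|$.
\end{proof}

\section{Word Probabilities as Polynomials}
\label{sec:Poly}

\subsection{Stationary basis}

Let $\V=\V_{n,\A}$ be the affine space of tuples of $n\times n$ block matrices:
\begin{align}
M^{(x)}=\begin{bmatrix}a_x&b_x\\c_x&D_x\end{bmatrix},
\qquad
\sum_xa_x=1,\quad\sum_xb_x=0,\quad\sum_xc_x=0~.
\label{eq:Basis}
\end{align}
Here $a_x$ is a scalar, $b_x$ a row, $c_x$ a column, and $D_x$ an unconstrained $(n-1)\times(n-1)$ matrix. Deleting $a_x$, $b_x$, and $c_x$ for one symbol leaves free coordinates on $\V$. For a word $w=x_1\cdots x_L$ define the polynomial:
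\begin{align*}
p_w\equiv\bigl(M^{(x_1)}\cdots M^{(x_L)}\bigr)_{11}\in\Q[\V]~.
\end{align*}

Every process of rank at most $n$ has the form $P(w)=p_w(\theta)$ for some real $\theta\in\V$. To see this, take a representation of least dimension. Its reachable row vectors span, and so do its reachable column vectors. Equation~\eqref{eq:Stationary} then gives $T\ket{\beta}=\ket{\beta}$ and $\bra{\pi}T=\bra{\pi}$. Also, $\braket{\pi|\beta}=1$. A basis consisting of $\ket{\beta}$ followed by a basis of $\ker\bra{\pi}$ gives Eq.~\eqref{eq:Basis}, after padding with zeros if necessary.

For an HMM whose entries are all positive, use the basis $\one,\,e_2-\pi_2\one,\dots,e_n-\pi_n\one$. The map $(T^{(x)})_x\mapsto(\pi,\theta)$ is then a diffeomorphism onto an open subset of $\{\pi:\braket{\pi|\one}=1\}\times\V$. Its inverse simply undoes the change of basis. By Fubini's theorem, a property of almost every $\theta$ is a property of almost every HMM.

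We will often evaluate at points with $b=c=D=0$. There $p_w=\prod_ia_{x_i}$, and for $a\geq0$ these points give the independent, identically distributed (IID) processes.

\subsection{Irreducibility}

Different words can have the same polynomial. For example, $p_{01}=p_{10}$ on a binary alphabet. A \emph{class} is a maximal set $\Gamma$ of nonempty words that have the same polynomial, and we write $P(\Gamma)=\sum_{w\in\Gamma}P(w)$.

\begin{Lem}
\label{lem:Irred}
Let $n\geq2$ and $|\A|\geq2$. For each nonempty word $w$, the polynomial $p_w$ is irreducible over $\CC$. Words in one class contain each symbol equally often. Words in different classes have nonproportional polynomials.
\end{Lem}

\begin{proof}
Drop the constraint $\sum_xa_x=1$. The same matrix entry is now a homogeneous polynomial $\widehat p_w$ of degree $L=|w|$. It is irreducible if $L=1$. Let $L\geq2$ and suppose that $\widehat p_w=fg$ with $f$ and $g$ homogeneous of positive degree.

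At $b=0$ we have $\widehat p_w=\prod_ia_{x_i}$. Hence $f$ and $g$ restrict there to multiples of monomials in $a$ of positive degree, and both vanish when $a=b=0$. It follows that every term of $\widehat p_w|_{a=0}$ has degree at least two in $b$. However, the part of $\widehat p_w|_{a=0}$ linear in $b$ is:
\begin{align*}
b_{x_1}D_{x_2}\cdots D_{x_{L-1}}c_{x_L}\neq0~.
\end{align*}
So $\widehat p_w$ is irreducible. It is not a multiple of $\sum_xa_x$, and therefore its dehomogenization $p_w$ is irreducible too.

Now suppose that $p_w$ and $p_v$ are proportional, and restrict to $b=c=D=0$. On the hyperplane $\sum_xa_x=1$ the $a_x$ are pairwise nonproportional irreducible polynomials. Thus $w$ and $v$ have the same symbol counts and the constant of proportionality is one.
\end{proof}

\subsection{Spectral coordinates}

Let $|\A|\geq2$ and single out a symbol $0\in\A$. Call a complex point $\eta\in\V$ \emph{regular at $0$} if, for all large $i$:
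\begin{align}
p_{0^i}(\eta)=\sum_{r=1}^n\alpha_r\lambda_r^i~,
\label{eq:Runs}
\end{align}
with nonzero $\alpha_r$ and distinct $\lambda_r\notin\{0,1\}$. The $\lambda_r$ are then all the eigenvalues of $M^{(0)}$, so Eq.~\eqref{eq:Runs} holds for every $i\geq0$. Equivalently, $M^{(0)}$ has $n$ distinct eigenvalues outside $\{0,1\}$ and the Hankel matrix $[p_{0^{i+j}}(\eta)]_{0\leq i,j<n}$ is invertible. This is a Zariski-open condition over $\Q$.

Let $\mathcal{C}$ be the linear space of tuples $(C^{(z)})_{z\neq0}$ of complex $n\times n$ matrices such that, for every $r$, row $r$ and column $r$ of $\sum_zC^{(z)}$ have the same sum $\sigma_r$. Let $\Y$ be the set of pairs $(\lambda,C)\in\CC^n\times\mathcal{C}$ for which the $\lambda_r$ are distinct and outside $\{0,1\}$, and the numbers $\alpha_r\equiv\sigma_r/(1-\lambda_r)$ are nonzero and sum to one. This is a nonempty open subset of an affine bundle over the allowed $\lambda$. It is therefore smooth and irreducible, of dimension:
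\begin{align*}
n+\bigl[(|\A|-1)n^2-(n-1)\bigr]-1=d(n,\A)~.
\end{align*}

\begin{Lem}
\label{lem:Coord}
The word functions of the points regular at $0$ are parametrized by $\Y$, with:
\begin{align}
p_{0^iz0^j}=\sum_{r,s=1}^n\lambda_r^i\,C^{(z)}_{rs}\,\lambda_s^j
\qquad(z\neq0)~.
\label{eq:Defect}
\end{align}
The values on words of length at most $2n-1$ determine $(\lambda,C)$ up to the order of the indices, and they do so locally holomorphically. The polynomials $p_w$ generate a field of transcendence degree $d(n,\A)$.
\end{Lem}

\begin{proof}
At a regular point, diagonalize $M^{(0)}$. Since each $\alpha_r\neq0$, the eigenvectors can be scaled so that the right boundary vector is $\one$. The left one is then $\alpha$. Define $C^{(z)}$ by writing the matrices in this basis as:
\begin{align*}
T^{(0)}=\diag(\lambda)
\quad\text{and}\quad
T^{(z)}=\diag(\alpha)^{-1}C^{(z)}~.
\end{align*}
The conditions $T\one=\one$ and $\alpha T=\alpha$ say that row $r$ and column $r$ of $\sum_zC^{(z)}$ both sum to $\alpha_r(1-\lambda_r)$. So $(\lambda,C)\in\Y$, and Eq.~\eqref{eq:Defect} is immediate. Conversely, these formulas and a change of basis turn any point of $\Y$ into a regular point of $\V$.

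The values $p_{0^i}$ for $i<2n$ give the characteristic polynomial of $M^{(0)}$ through the invertible Hankel system. Equation~\eqref{eq:Defect} for $i,j<n$ then gives $C$ by inverting Vandermonde matrices. Finally, regular points are dense in $\V$, and finitely many of the $p_w$ define a finite-to-one map on $\Y$. The transcendence degree is thus $\dim\Y$.
\end{proof}

The last assertion holds trivially for a one-symbol alphabet as well.

\section{From Entropies to Unlabeled Probabilities}
\label{sec:Unlabeled}

\subsection{Generic parameters}

Entropies involve logarithms, so algebraic independence of the parameters is not the right notion of genericity. We require instead that the parameters can be differentiated formally, in a way that respects the exponential function.

\begin{Def}
\label{def:Generic}
A real point $\theta\in\V$ with free coordinates $\theta_1,\dots,\theta_N$ is \emph{generic} if there are derivations $\partial_1,\dots,\partial_N$ of the field $\R$ such that $\partial_i\theta_j=\delta_{ij}$ and $\partial_ie^y=e^y\partial_iy$ for all $y\in\R$. An HMM with $n\geq2$ and $|\A|\geq2$ is generic if its entries are positive and its point $\theta$ is generic.
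\end{Def}

Appendix~\ref{app:Generic} shows that almost every $\theta$ is generic. From now on fix a generic HMM, its point $\theta$, its process $P$, and the derivations. Their common kernel is a field $\F\subset\R$ that contains the logarithms of its positive elements.

The coordinates of $\theta$ are algebraically independent over $\F$. Otherwise, applying the $\partial_i$ to a relation of least degree would give one of lower degree. In particular, $\theta$ is regular at every symbol, and a polynomial identity over $\Q$ that holds at $\theta$ holds on all of $\V$.

We use Ax's theorem \cite[Thm.~3]{Ax} in the following form. If $y_1,\dots,y_r$ are positive reals and no nontrivial product of their integer powers lies in $\F$, then:
\begin{align}
\trdeg_\F\F(y_1,\dots,y_r,\log y_1,\dots,\log y_r)
\geq r+\operatorname{rank}\bigl[\partial_i\log y_j\bigr]~.
\label{eq:Ax}
\end{align}

\subsection{A balance law}

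Let $P'$ be a process of rank at most $m$ on $\B$ that satisfies Eq.~\eqref{eq:Hyp}. For now, $m$ and $\B$ are unrestricted. Write $P'(u)=p'_u(\theta')$, where $\theta'$ is a real point of $\V'=\V_{m,\B}$ and the $p'_u$ are the word polynomials of $\V'$. Let $\tau$ be a transcendence basis of the field in Eq.~\eqref{eq:Hyp}, and put:
\begin{align*}
K=\F(\theta,\theta',\tau)\subset\R~.
\end{align*}
This field is finitely generated over $\F$. It contains all word probabilities of both processes, and each $H(L)-H'(L)$ is algebraic over it. Sums over words below omit words of probability zero.

The next result allows us to replace the logarithm in the entropy by a valuation.

\begin{Prop}
\label{prop:Balance}
There is an $L_0\geq1$ with the following property. Let $\nu:K^\times\to\mathbb{Z}$ be a homomorphism that vanishes on $\F^\times$ and on the nonzero probabilities, under $P$ and $P'$, of words of length at most $L_0$. Then for every $L$:
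\begin{align}
\sum_{w\in\A^L}P(w)\,\nu\bigl(P(w)\bigr)
=\sum_{u\in\B^L}P'(u)\,\nu\bigl(P'(u)\bigr)~.
\label{eq:Balance}
\end{align}
\end{Prop}

\begin{proof}
Let $G=(K_{>0}/\F_{>0})\otimes_{\mathbb{Z}}\Q$, and write $[y]\in G$ for the image of $y\in K_{>0}$. In the $K$-vector space $K\otimes_\Q G$ define:
\begin{align*}
R_L=\sum_{w\in\A^L}P(w)\otimes[P(w)]-\sum_{u\in\B^L}P'(u)\otimes[P'(u)]~.
\end{align*}
We claim that the $R_L$ span a space of dimension at most $t=\trdeg_\F K$.

Suppose that $s$ of them are linearly independent. Choose $y_1,\dots,y_r\in K_{>0}$ whose images form a basis for the span in $G$ of the finitely many probabilities involved. Each such probability $y$ satisfies $\log y\in\F+\sum_j\Q\log y_j$. Writing $R_L=\sum_j\rho_{Lj}\otimes[y_j]$ with $\rho_{Lj}\in K$, we find:
\begin{align*}
\sum_j\rho_{Lj}\log y_j\in H'(L)-H(L)+K~.
\end{align*}
So $s$ independent $K$-linear forms in the $\log y_j$ take values algebraic over $K$. Hence $K(\log y_1,\dots,\log y_r)$ has transcendence degree at most $t+r-s$ over $\F$. By Eq.~\eqref{eq:Ax} that degree is at least $r$. Thus $s\leq t$.

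Choose $L_0$ so that $R_1,\dots,R_{L_0}$ span all the $R_L$. The homomorphism $\nu$ induces a $K$-linear map $K\otimes_\Q G\to K$. This map annihilates $R_1,\dots,R_{L_0}$, and so it annihilates every $R_L$.
\end{proof}

\subsection{Isolating a class}

We now choose $\nu$ to be the order of vanishing along a hypersurface $p_w=0$. Standard commutative algebra \cite{Stacks} provides suitable valuations on the larger field.

\begin{Lem}
\label{lem:Places}
Let $S_0$ be a domain that is finitely generated over $\F$. Fix finitely many nonzero elements of $S_0$ and finitely many subalgebras that are polynomial rings over $\F$. There is a regular localization $S=S_0[1/g]$ in which the fixed elements are units and such that, for each fixed subalgebra $R$:
\begin{enumerate}
\item[(i)] Up to scalars, all but finitely many irreducible $f\in R$ lie in a height-one prime of $S$.
\item[(ii)] If an irreducible $f\in R$ lies in a height-one prime $\pp$, then the valuation $\nu_\pp$ of $S_\pp$ has $\nu_\pp(f)=1$ and vanishes on every irreducible element of $R$ not proportional to $f$.
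\end{enumerate}
\end{Lem}

\begin{proof}
By generic smoothness in characteristic zero, we can choose $g$, divisible by the fixed elements, so that $S$ is smooth over each $R$. Then $S$ is regular, and $\operatorname{Spec}S$ has nonempty open image in $\operatorname{Spec}R$. That image contains all but finitely many of the primes $(f)$. For those it contains, $f$ is a nonunit of $S$, and Krull's principal ideal theorem gives (i). For (ii), flatness implies that $\pp\cap R$ has height at most one, so $\pp\cap R=(f)$. Moreover, $S/fS$ is smooth over the domain $R/(f)$ and hence reduced. Thus $\nu_\pp(f)=1$.
\end{proof}

Below, \emph{long} means of length at least a threshold $L_1$, which we increase finitely many times.

\begin{Prop}
\label{prop:Any}
For every long class $\Gamma\subset\A^L$, the number $P(\Gamma)$ is a linear combination of the $P'(u)$, $u\in\B^L$, with nonnegative integer coefficients. Moreover, $m\geq2$ and:
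\begin{align}
d(n,\A)\leq\trdeg_\F\F\bigl(P'(u):u\in\B^*\bigr)\leq d(m,\B)~.
\label{eq:Count}
\end{align}
\end{Prop}

\begin{proof}
Apply Lemma~\ref{lem:Places} to $S_0=\F[\theta,\theta',\tau]$ and $R=\F[\theta]$, inverting the nonzero probabilities of words of length at most $L_0$. Every $\nu_\pp$ then satisfies Eq.~\eqref{eq:Balance}. By Lemma~\ref{lem:Irred}, for each long class $\Gamma$ there is a $\pp$ such that $\nu_\pp(P(w))$ is one for $w\in\Gamma$ and zero otherwise. The balance law becomes:
\begin{align*}
P(\Gamma)=\sum_{u\in\B^L}\nu_\pp\bigl(P'(u)\bigr)\,P'(u)~.
\end{align*}
The coefficients are nonnegative because $P'(u)\in S$. If $m=1$, each nonzero $P'(u)$ is a product of single-symbol probabilities and so a unit. This would give $P(\Gamma)=0$, which is false.

Since $P(w)=P(\Gamma)/|\Gamma|$ for $w\in\Gamma$, and short-word probabilities are sums of long-word probabilities, all $P(w)$ lie in the field generated by the $P'(u)$. Lemma~\ref{lem:Coord} now gives both inequalities.
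\end{proof}

So far the competitor could have any size. We now impose $d(m,\B)\leq d(n,\A)$. Equality then holds throughout Eq.~\eqref{eq:Count}. In particular $|\B|\geq2$, and Lemma~\ref{lem:Irred} applies to $\V'$.

\begin{Prop}
\label{prop:Match}
For each long $L$ there is a bijection $\Gamma\mapsto\Gamma'$ from the classes in $\A^L$ to the classes in $\B^L$ such that $P(\Gamma)=P'(\Gamma')$.
\end{Prop}

\begin{proof}
Evaluation at $\theta'$ maps the domain $\F[p'_u:u\in\B^*]$ onto $\F[P'(u):u\in\B^*]$. These domains have the same finite transcendence degree, so the map is an isomorphism. Form a compositum of $K$ and the rational function field $\F(\V')$ over the resulting common subfield. In it, the coordinate functions of $\V'$ give a point $\theta''$ whose free coordinates are algebraically independent over $\F$ and which has $p'_u(\theta'')=P'(u)$ for all $u$.

Apply Lemma~\ref{lem:Places} to $\F[\theta,\theta',\tau,\theta'']$ with the two polynomial subalgebras $\F[\theta]$ and $\F[\theta'']$, inverting the same probabilities as before. The restriction of any $\nu_\pp$ to $K^\times$ satisfies Eq.~\eqref{eq:Balance}. By (ii), the left side of that equation is either zero or $P(\Gamma)$ for a single class $\Gamma$. Likewise, the right side is either zero or $P'(\Gamma')$ for a single class $\Gamma'$. By (i), every long class on either side occurs for some $\pp$. On each side the class totals are nonzero and distinct, by Lemma~\ref{lem:Irred} and algebraic independence. Equality of totals therefore defines a bijection.
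\end{proof}

\section{Restoring the Labels}
\label{sec:Labels}

We now know the class probabilities of $P'$ at each long length, but not which words they belong to. By Lemma~\ref{lem:Coord}, it is enough to locate the constant words $0^i$ and the words $0^iz0^j$ that have a single \emph{defect} $z\neq0$.

For a long word $u\in\Gamma'$, choose $w\in\Gamma$ and define:
\begin{align}
q_u=\frac{|\Gamma|}{|\Gamma'|}\,p_w\in\Q[\V]~.
\label{eq:Transport}
\end{align}
For shorter $u$, define $q_u$ by summing over right extensions. Then $q_u(\theta)=P'(u)$ for all $u$. Normalization and Eq.~\eqref{eq:Stationary} hold for the $q_u$ at $\theta$, so they hold identically. Consequently, whenever $\eta\in\V$ defines a process, $u\mapsto q_u(\eta)$ is a process as well. This lets us examine the bijection at points far from generic.

\subsection{Constant words}

Let $\eta$ be the IID point that emits only the symbol $x$. At each long length $L$, the process $q(\eta)$ is supported on the single class $\{x^L\}'$. Its length-$L$ blocks thus have nonrandom symbol counts, and so do its length-$(L+1)$ blocks. Subtracting the counts shows that the last symbol is nonrandom. By stationarity, $q(\eta)$ emits only one symbol $x'$. Hence $\{x^L\}'=\{x'^L\}$ and:
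\begin{align*}
P'(x'^L)=P(x^L)\quad\text{for all long }L~.
\end{align*}

The map $x\mapsto x'$ is injective, so $|\B|\geq|\A|$. The right side is a sum of $n$ distinct nonzero exponentials, so $m\geq n$. Since $d(m,\B)\leq d(n,\A)$, we get $|\B|=|\A|$ and $m=n$. Relabel so that $\B=\A$ and $x'=x$.

The point $\theta'$ is now regular at every symbol, with the same $\lambda$ and $\alpha$ as $\theta$. Since Eq.~\eqref{eq:Runs} extends to all $i\geq0$, we have $P'(x^L)=P(x^L)$ at every length. Therefore:
\begin{align}
q_{x^L}=p_{x^L}\quad\text{for all }x\in\A\text{ and }L\geq0~.
\label{eq:Constant}
\end{align}

\subsection{Isolated defects}

Next let $\eta$ be IID with $a_0=1-\epsilon$ and $a_z=\epsilon\gamma_z$, where $\gamma$ is a probability vector on $\A\setminus\{0\}$ with positive entries. Fix a long $L$ and let $\epsilon\to0$.

By Eq.~\eqref{eq:Constant}, the expected number of defects in a length-$L$ block of $q(\eta)$ is $L\epsilon$. The probability of at least one defect is $1-(1-\epsilon)^L=L\epsilon+O(\epsilon^2)$. So the probability of two or more is $O(\epsilon^2)$. Since $q_z(\eta)=\epsilon\gamma_z$, it follows that:
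\begin{align*}
q_{0^iz0^j}(\eta)=\epsilon\gamma_z+O(\epsilon^2)
\qquad(i+j+1=L)~.
\end{align*}
On the other hand, if the words of $\Gamma$ contain $N_x$ copies of each symbol $x$, Eq.~\eqref{eq:Transport} gives, for $u\in\Gamma'$:
\begin{align*}
q_u(\eta)=\frac{|\Gamma|}{|\Gamma'|}\,(1-\epsilon)^{N_0}\prod_{z\neq0}(\epsilon\gamma_z)^{N_z}~.
\end{align*}
Compare the terms of order $\epsilon$ as $\gamma$ varies. The words of $\Gamma'$ have the single defect $z$ if and only if those of $\Gamma$ do, and in that case $|\Gamma|=|\Gamma'|$.

Thus, for fixed $z\neq0$ and all $i,j\geq0$ with $i+j\geq L_1$, there are $i',j'\geq0$ such that:
\begin{align}
q_{0^iz0^j}=p_{0^{i'}z0^{j'}}
\quad\text{and}\quad i'+j'=i+j~.
\label{eq:Moved}
\end{align}
Furthermore, every polynomial $p_{0^{i'}z0^{j'}}$ with $i'+j'\geq L_1$ occurs on the right. The defect keeps its identity, although it might have moved.

\subsection{Defect position}

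Let $\chi(X)=\prod_r(X-\lambda_r)=\sum_\ell\chi_\ell X^\ell$ be the characteristic polynomial of $M^{(0)}$. It is the same at $\theta$ and $\theta'$. The Cayley--Hamilton theorem at $\theta'$ gives:
\begin{align}
\sum_\ell\chi_\ell\,q_{0^{i+\ell}z0^j}=0
\quad\text{and}\quad
\sum_\ell\chi_\ell\,q_{0^iz0^{j+\ell}}=0
\label{eq:CH}
\end{align}
at $\theta$. Regarding the $\chi_\ell$ as polynomials on $\V$, these hold identically.

Substitute Eqs.~\eqref{eq:Moved} and \eqref{eq:Defect}. The resulting identities on $\Y$ are polynomial in $\lambda$ and homogeneous linear in $C$. By scaling and density they hold on all of $\CC^n\times\mathcal{C}$. Choose $\lambda_1=t$, $\lambda_2=t^{-1}$, and $C^{(z)}_{12}=C^{(z)}_{21}=1$, with all other entries of $C$ zero. Then $p_{0^{i'}z0^{j'}}$ specializes to:
\begin{align*}
y(i,j)=t^{\delta(i,j)}+t^{-\delta(i,j)},
\qquad\delta(i,j)\equiv|i'-j'|~.
\end{align*}
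The same specialization shows that $|i'-j'|$ depends only on the class of $0^{i'}z0^{j'}$.

The variables $\lambda_3,\dots,\lambda_n$ now appear only in $\chi$. Taking the coefficient of their product in Eq.~\eqref{eq:CH} leaves:
\begin{align*}
y(i,j)+y(i+2,j)=(t+t^{-1})\,y(i+1,j)~.
\end{align*}
Comparing powers of $t$ yields the equality of multisets:
\begin{align}
\{\delta(i,j),\,\delta(i+2,j)\}
=\{\delta(i+1,j)+1,\,|\delta(i+1,j)-1|\}~,
\label{eq:Step}
\end{align}
and the same holds in the variable $j$.

For fixed $j$, Eq.~\eqref{eq:Step} says that consecutive values of $\delta$ differ by one and that any two consecutive values determine the next. The sequences $|i+e|$ with $e\in\mathbb{Z}$ satisfy this rule and realize every possible initial pair. So $\delta(i,j)=|i+e(j)|$ for some integers $e(j)$. Applying the rule in $j$, with $i$ large, gives $e(j+2)-e(j+1)=e(j+1)-e(j)=\pm1$. Hence:
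\begin{align*}
\delta(i,j)=|i\pm j+e(0)|~,
\end{align*}
with one sign throughout.

With the plus sign, $\delta$ would take a single value at each length. This is impossible, since every defect position occurs on the right of Eq.~\eqref{eq:Moved}. With the minus sign, the bound $\delta(i,j)\leq i+j$ at $j=0$ and at $i=0$ forces $e(0)=0$. We conclude that $\{i',j'\}=\{i,j\}$:
\begin{align}
P'(0^iz0^j)\in\bigl\{P(0^iz0^j),\,P(0^jz0^i)\bigr\}
\qquad(i+j\geq L_1)~.
\label{eq:Either}
\end{align}

\subsection{Direction of time}

It remains to show that the choice in Eq.~\eqref{eq:Either} can be made once for all $i$, $j$, and $z$. Let $(\lambda,C)$ and $(\lambda,C')$ be the spectral coordinates of $P$ and $P'$. Equation~\eqref{eq:Either} says that the product of the two bilinear forms with matrices $C'^{(z)}-C^{(z)}$ and $C'^{(z)}-C^{(z)\top}$ vanishes at all points $\bigl((\lambda_r^i)_r,(\lambda_s^j)_s\bigr)$ with $i,j\geq L_1$.

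The entries of $M^{(0)}$ at $\theta$ are algebraically independent, so its eigenvalues are too. Distinct monomials in the $\lambda_r$ therefore have distinct values, and a Vandermonde argument shows that these points are Zariski dense in $\CC^n\times\CC^n$. One of the two forms must vanish. That is, for each $z$, either $C'^{(z)}=C^{(z)}$ or $C'^{(z)}=C^{(z)\top}$.

Let $Z$ be the set of $z\neq0$ with $C'^{(z)}\neq C^{(z)}$. Stationarity gives $\sum_{z\neq0}[P(z0)-P(0z)]=0$, and likewise for $P'$. Subtracting these two equations, we find:
\begin{align*}
0=\sum_{z\in Z}\bigl[P(z0)-P(0z)\bigr]=\sum_{z\in Z}(b_zc_0-b_0c_z)~.
\end{align*}
Suppose that $Z$ is nonempty and omits some nonzero symbol. The omitted symbol can absorb the constraints in Eq.~\eqref{eq:Basis}, so the right side is a nonzero polynomial on $\V$. It cannot vanish at $\theta$.

So either $Z$ is empty or $Z=\A\setminus\{0\}$. In the first case $P'=P$. In the second, $P'$ has coordinates $(\lambda,C^\top)$. The time reversal of $P$ has rank at most $n$, as transposing its representation shows, and by Eq.~\eqref{eq:Defect} it has these same coordinates. Hence $P'$ is that reversal. This proves Theorem~\ref{the:Main}. \qed

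\section{Finitely Many Lengths}
\label{sec:Finite}

Theorem~\ref{the:Main} uses the entire curve. Locally, one value per parameter is enough, and compactness then gives a finite global statement.

\begin{The}
\label{the:Finite}
Let $P$ be generated by a generic $n$-state HMM on $\A$, and let $d=d(n,\A)$.
(a) The functions $\hmu(1),\dots,\hmu(d)$ are local coordinates on $\Y$ near $P$.
(b) There is a finite $L_*$, depending on $P$, with the following property. Any $m$-state HMM on $\B$ with $d(m,\B)\leq d$ that matches $\hmu(1),\dots,\hmu(L_*)$ generates a process equivalent to $P$.
\end{The}

\begin{proof}
(a) Choose a word $w_\Gamma$ from each class of length at most $d$. By Lemma~\ref{lem:Irred} the numbers $P(w_\Gamma)$ are multiplicatively independent modulo $\F$. Adjoin some of the $|\theta_j|$ to make the list maximal with this property. The rank in Eq.~\eqref{eq:Ax} is then $N$, so the $\log P(w_\Gamma)$ are algebraically independent over $\F(\theta)$. Now, at $\theta$:
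\begin{align*}
\mathrm{d}H(L)=-\sum_{\Gamma\subset\A^L}|\Gamma|\,\log P(w_\Gamma)\;\mathrm{d}p_{w_\Gamma}~.
\end{align*}
Expanding $\mathrm{d}H(1)\wedge\dots\wedge\mathrm{d}H(d)$ as a polynomial in the logarithms shows that it is nonzero, provided that there are words $w_L\in\A^L$, $1\leq L\leq d$, with linearly independent differentials $\mathrm{d}p_{w_L}$. Since $\theta$ is generic, algebraically independent $p_{w_L}$ suffice.

For $L\leq2n-1$ take $w_L=0^L$. These polynomials determine the $2n-1$ free parameters in $(\lambda,\alpha)$ up to order, so they are independent. For each larger $L$, the polynomials of length $L$ have transcendence degree $d$ by Lemma~\ref{lem:Coord}. We can thus add one independent polynomial per length until there are $d$. The entropies factor through the $d$-dimensional manifold $\Y$, and the inverse function theorem gives (a).

(b) Suppose not. Then for each $\ell$ there is such an HMM whose process $P_\ell$ matches the first $\ell$ values and is inequivalent to $P$. Since $\hmu(1)>0$, its alphabet has at least two symbols, which leaves finitely many pairs $(m,|\B|)$. For each pair, the HMMs together with their stationary distributions form a compact set. Pass to a convergent subsequence.

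Each $H(L)$ is continuous, so the limit has the same curve as $P$. Theorem~\ref{the:Main} gives $m=n$ and $|\B|=|\A|$. After applying one fixed equivalence, $P_\ell(w)\to P(w)$ for every $w$. By Lemma~\ref{lem:Coord} and its proof, $P_\ell$ is eventually regular and its spectral coordinates converge to those of $P$. Part (a) forces $P_\ell=P$ for large $\ell$, a contradiction.
\end{proof}

\section{Examples}
\label{sec:Examples}

\subsection{What pairwise spectra miss}

The stationary basis also shows how much is hidden from two-point statistics. With $D=\sum_xD_x$, for $\ell\geq1$:
\begin{align*}
\Pr(X_0=x,\,X_\ell=y)=a_xa_y+b_xD^{\ell-1}c_y~.
\end{align*}
Starting from a generic HMM, perturb the $D_x$ while holding $a$, $b$, $c$, and $D$ fixed. Small perturbations are still HMMs, and they form a family with $(|\A|-1)(n-1)^2$ parameters. Every member has the same pair distributions. Hence all have the same power spectrum and the same pairwise-information spectrum of Ref.~\cite{PartII}.

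The members are nonetheless different processes. The only term of $\Pr(X_0=x,\,X_{i+1}=z,\,X_{i+j+2}=y)$ that varies is $b_xD^iD_zD^jc_y$. At a generic point the rows $b_xD^i$ span and so do the columns $D^jc_y$. These terms therefore determine $D_z$. For ten states and two symbols, pairwise statistics leave $81$ of the $100$ parameters free. The excess-entropy spectrum generically fixes all $100$, up to equivalence.

\subsection{An isospectral pair}

Genericity cannot be dropped, even for HMMs with positive entries. Let a uniformly distributed hidden bit flip with probability $p\in(0,1)$ at each step, and observe it with independent errors of probability $\epsilon\in(0,\tfrac12)$. Complementing every second symbol carries the length-$L$ word distribution for $p$ onto that for $1-p$. The two processes thus have the same $H(L)$ for all $L$. However:
\begin{align*}
\Pr(X_0=X_1)=\tfrac12+\tfrac12(1-2p)(1-2\epsilon)^2~,
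\end{align*}
and this quantity is unchanged by relabeling and reversal. For $p\neq\tfrac12$ the processes are inequivalent.

\subsection{Memoryless components}

The assumption $n\geq2$ is needed as well. An IID process has a constant curve, which cannot identify a distribution on three or more symbols.

Finally, run any process alongside an independent fair coin. This adds $\log2$ to every $\hmu(L)$, leaves $\mathcal{E}_\text{c}(\omega)$ unchanged, and doubles the alphabet. So under hypothesis~\eqref{eq:Hyp}, some bound on the competitor's size is necessary. This example does not match the curve exactly, though, and we do not know whether exact agreement needs such a bound.

\section{Conclusion}

The excess-entropy spectrum was introduced to expose structure that correlations cannot see. For almost every HMM with at least two states and two symbols, it determines the process among all finite-rank processes with no more parameters. Only the names of the symbols and the direction of time remain ambiguous, and no block entropy can register those. Moreover, the identification does not depend on any finite set of modes. Changing finitely many of them never yields the spectrum of an inequivalent process within the same parameter bound.

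These are uniqueness results for exact data. They give no reconstruction algorithm and no error bounds. Their exceptional set, although of measure zero, includes every HMM that has a forbidden transition or rational parameters. Two questions seem the most immediate. Can a larger finite-rank process reproduce a generic curve exactly? Proposition~\ref{prop:Any} shows that the original's long class probabilities would have to be nonnegative integer combinations of its word probabilities. And can $L_*$ be bounded in terms of $n$ and $|\A|$ alone? Theorem~\ref{the:Finite}(a) suggests that $d(n,\A)+1$ values may already suffice.

\appendix

\section{Almost Every Parameter Is Generic}
\label{app:Generic}

This follows from the theory of exponential algebraic closure \cite{Kirby,BKW}. We give a direct proof.

Consider finite systems of equations of the forms $z_a+z_b=z_c$, $z_az_b=z_c$, and $e^{z_a}=z_b$ in real variables $z_1,\dots,z_s$, where $s\geq N$. There are countably many such systems. The solution set of each is a real-analytic set and hence a countable union of analytic submanifolds \cite{BM}. Project each submanifold to its first $N$ coordinates. By Sard's theorem, almost every $\theta\in\R^N$ is a regular value of all of these projections. Almost every $\theta$ also has distinct coordinates. Fix such a $\theta$ and an index $i$.

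The desired derivation is a solution of the following linear system in the unknowns $(\partial y)_{y\in\R}$:
\begin{align*}
\partial(x+y)=\partial x+\partial y,\qquad
\partial(xy)=x\,\partial y+y\,\partial x,\qquad
\partial e^y=e^y\,\partial y,\qquad
\partial\theta_j=\delta_{ij}~.
\end{align*}
Each equation involves finitely many unknowns. So the system is solvable if each finite subsystem is.

List the distinct reals appearing in a finite subsystem as $z_1,\dots,z_s$, beginning with $\theta_1,\dots,\theta_N$. The sums, products, and exponentials used in the subsystem place $z$ on one of the submanifolds above. Since $\theta$ is a regular value, some tangent vector $v$ at $z$ projects to the $i$th basis vector of $\R^N$. A tangent vector satisfies the linearized defining equations. Hence $\partial z_a=v_a$ solves the subsystem, and $\theta$ is generic. \qed

\end{document}
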